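# Consistent Online Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SOLO algorithm of Karimi, Krause, Lattanzi and Vassilvitskii follows online gradient descent, but changes its decision only at the events of a non-homogeneous Poisson process. Its trade-off between regret and number of changes was originally derived from an asymptotic study of that process. We derive it from a single recursion, obtained by averaging over one coin flip. The proof covers convex and strongly convex losses, with the same algorithm, parameters and rates. It also gives explicit constants and holds against adaptive adversaries.

## 1 INTRODUCTION

Online gradient descent (OGD) has low regret, but it may change its decision in every round, and in many systems each change is costly. Karimi et al. (2019) address this with SOLO, which runs OGD in the background and copies its current point at random times. Their main result (Theorems 8 and 9 of their paper) is a trade-off governed by a parameter $\varepsilon$. In expectation, SOLO makes $O(T^{(1+\varepsilon)/2})$ changes and has regret $O(T^{1-\varepsilon/2})$ on convex losses. On $L$-Lipschitz, $\alpha$-strongly convex losses, the bounds are $O(T^{\varepsilon})$ and $O(T^{1-\varepsilon/\gamma})$, where $\gamma=1+L/\alpha$.

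The difficulty is to bound the *gap* between the point played and the point OGD proposes. The original proof finds the distribution of the last update time and bounds the expected gap by an integral of the form $e^{-M(\tau)}\int_0^\tau e^{M(u)}\,du$. It then determines the asymptotics of this integral under three growth conditions, using integration by parts and two applications of L'Hôpital's rule (their Lemmas 5–7).

We remove all of these steps. SOLO advances its clock by a deterministic *padding* in each round, and the padding alone guarantees that the odds of an update in round $t$ are at least an explicit power $q_t$ of $t$. If OGD moves by at most $\ell_t$, the expected gap $g_t$ therefore satisfies

$$(1+q_t)\,g_{t+1}\le g_t+\ell_t .$$

Summing this inequality proves both regret bounds. In Section 4 it also gives the extensions to submodular maximization.

### 1.1 Related Work

The closest work is Karimi et al. (2019), which contains the only proof of these theorems that we know. The algorithm, its parameters, and the two observations in Proposition 2 are theirs. We reprove those observations and assume none of their lemmas.

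Other algorithms achieve better trade-offs. Blocking, which goes back to Merhav et al. (2002), gives regret $O(T/\sqrt S)$ with $S$ switches by a very short argument, and Chen et al. (2020) show that this is optimal against adaptive adversaries. Sherman and Koren (2021) and Agarwal et al. (2023) obtain a better dependence on $S$ against oblivious adversaries. These results concern different update rules and do not bound the regret of SOLO. Nearer to SOLO is the Randomized Lazy OGD of Cortes et al. (2026), which copies a background iterate with a fixed probability. In SOLO the probability varies with time and with the past losses.

Our two tools are standard. Tracking a stale reference point by averaging over one coin flip is familiar from the analysis of loopless SVRG (Kovalev et al., 2020). Our summation by parts is the one Zinkevich (2003) uses for decreasing step sizes. Our contribution is to notice that the padding lets these tools replace the Poisson analysis.

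## 2 PRELIMINARIES

In round $t\in[T]$ the player chooses $y_t\in\mathcal X$ and then sees a loss $f_t$. The adversary may be adaptive: $f_t$ can depend on everything that has happened so far, including $y_t$. The *regret* and the *consistency cost* are

$$\mathcal R_T:=\sum_{t=1}^T f_t(y_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x),\qquad \kappa_T:=\sum_{t=2}^{T}\mathbf 1_{y_t\ne y_{t-1}}.$$

**Convex Setting** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D$ in the Euclidean norm $\|\cdot\|$. The losses lie in $C^1_L(\mathcal X)$, the class of continuously differentiable functions with $\|\nabla f\|\le L$ on $\mathcal X$. OGD starts from any $x_1\in\mathcal X$ and sets

$$x_{t+1}:=\mathrm{Proj}_{\mathcal X}\big(x_t-\eta_t\nabla f_t(x_t)\big).$$

Projection does not increase distances, so $\|x_{t+1}-x_t\|\le L\eta_t$. The only outside result used in Section 3 is the classical regret bound for OGD, on which the original proof also rests.

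**Theorem 1** (Zinkevich, 2003; Hazan et al., 2007; see Hazan, 2016, Theorems 3.1 and 3.3). *For every sequence of convex $f_t\in C^1_L(\mathcal X)$:*

*(i) OGD with $\eta_t=\frac{D}{L\sqrt t}$ has regret at most $\frac32LD\sqrt T$.*

*(ii) If all $f_t$ are $\alpha$-strongly convex, OGD with $\eta_t=\frac1{\alpha t}$ has regret at most $\frac{L^2}{2\alpha}(1+\log T)$.*

**Decision Path** Fix an increasing sequence of paddings $\delta_t\ge0$. The *padded decision path* of $(x_t)$ is defined by $r_1:=0$ and

$$r_{t+1}:=r_t+\|x_{t+1}-x_t\|+\delta_{t+1}-\delta_t .$$

Besides $r_1=0$, we use only that

$$r_{t+1}-r_t\ge\delta_{t+1}-\delta_t,\qquad r_T\le\delta_T+\sum_{t<T}\|x_{t+1}-x_t\|. \tag{1}$$

Our definition follows Algorithm 2 of Karimi et al. Their Definition 2 makes $r_t$ larger by $\delta_1$ for $t>1$. That version also satisfies (1), so the proofs cover both.

We use the bounds $\sum_{t\le T}1/t\le1+\log T$ and $\sum_{t\le T}t^{-c}\le T^{1-c}/(1-c)$, for $0\le c<1$, without comment.

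## 3 THE SOLO ALGORITHM

SOLO takes a base algorithm $\mathcal A$, paddings $(\delta_t)$, and an increasing intensity $\lambda:\mathbb R_+\to\mathbb R_+$. Write

$$M(\tau):=\int_0^\tau\lambda(u)\,du,\qquad h_t:=M(r_{t+1})-M(r_t).$$

A Poisson process of intensity $\lambda$ misses the interval $(r_t,r_{t+1}]$ with probability $e^{-h_t}$, so the algorithm needs just one fresh coin per round.

> **Algorithm 1** SOLO (Karimi et al., 2019)
>
> Set $y_1:=x_1$, the first proposal of $\mathcal A$. For $t=1,\dots,T$:
>
> 1. Play $y_t$ and observe $f_t$.
> 2. Pass $f_t$ to $\mathcal A$, receive $x_{t+1}$, and compute $r_{t+1}$ and $h_t$.
> 3. With probability $e^{-h_t}$ keep $y_{t+1}:=y_t$. Otherwise update: $y_{t+1}:=x_{t+1}$.

**Analysis** Let $g_t:=\mathbb E\|y_t-x_t\|$ be the expected gap. Proposition 2 reduces the regret to $\sum_t g_t$, and Lemma 3 bounds this sum. Theorems 4 and 5 then substitute the parameters.

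### 3.1 Regret and Consistency

**Proposition 2.** *SOLO satisfies*

$$\mathbb E[\mathcal R_T]\le\mathbb E[\mathcal R_T(\mathcal A)]+L\sum_{t=1}^Tg_t,\qquad \mathbb E[\kappa_T]\le\mathbb E[M(r_T)].$$

*Proof.* The first bound follows from $|f_t(y_t)-f_t(x_t)|\le L\|y_t-x_t\|$. For the second, the coin of round $t$ causes an update with conditional probability $1-e^{-h_t}\le h_t$, and $\sum_{t<T}h_t=M(r_T)$. □

### 3.2 Total Gap

**Lemma 3.** *Suppose that on every run $\|x_{t+1}-x_t\|\le\ell_t$ and $h_t\ge q_t$ for all $t\in[T]$, where $\ell_t$ and $q_1\ge\dots\ge q_T>0$ are fixed numbers. Then*

$$\sum_{t=1}^Tg_t\le\frac D{q_T}+\sum_{t=1}^T\frac{\ell_t}{q_t}.$$

*Proof.* Condition on everything before the coin of round $t$. An update makes the new gap zero. With the remaining probability $e^{-h_t}\le1/(1+q_t)$, the new gap is $\|y_t-x_{t+1}\|\le\|y_t-x_t\|+\ell_t$. Taking expectations gives $(1+q_t)g_{t+1}\le g_t+\ell_t$, that is,

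$$g_{t+1}\le\frac{g_t-g_{t+1}}{q_t}+\frac{\ell_t}{q_t}.$$

Sum over $t\in[T]$. Since $g_1=0$ and $0\le g_t\le D$, the left sides add up to at least $\sum_{t\le T}g_t$, while

$$\sum_{t=1}^T\frac{g_t-g_{t+1}}{q_t}\le\sum_{t=2}^Tg_t\Big(\frac1{q_t}-\frac1{q_{t-1}}\Big)\le\frac D{q_T}.\qquad\square$$

### 3.3 Regret vs. Consistency Trade-offs

The next two results are Theorems 8 and 9 of Karimi et al., with explicit constants. In each proof we read off $q_t$ from the padding.

**Theorem 4** (Convex losses). *Let all $f_t\in C^1_L(\mathcal X)$ be convex, and let $\varepsilon\in(0,1]$. Run SOLO on OGD with $\eta_t=\frac D{L\sqrt t}$, $\delta_t=\sqrt t$ and $\lambda(\tau)=(1+\varepsilon)\tau^\varepsilon$, so that $M(\tau)=\tau^{1+\varepsilon}$. Then*

$$\mathbb E[\kappa_T]\le(2D+1)^{1+\varepsilon}\,T^{\frac12+\frac\varepsilon2},\qquad \mathbb E[\mathcal R_T]\le29\,LD\,T^{1-\frac\varepsilon2}.$$

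*Proof.* Take $\ell_t=D/\sqrt t$. By (1), $r_T\le(2D+1)\sqrt T$, so Proposition 2 gives the bound on $\kappa_T$.

Also by (1), $r_{t+1}-r_t\ge\sqrt{t+1}-\sqrt t\ge\frac1{3\sqrt t}$, and adding the first $t$ increments gives $r_{t+1}\ge\sqrt t/3$. Hence

$$h_t=r_{t+1}^{1+\varepsilon}-r_t^{1+\varepsilon}\ge r_{t+1}^{\varepsilon}\,(r_{t+1}-r_t)\ge\tfrac19\,t^{\frac{\varepsilon-1}2}=:q_t .$$

This sequence is non-increasing because $\varepsilon\le1$. By Lemma 3,

$$\sum_{t=1}^Tg_t\le9D\,T^{\frac{1-\varepsilon}2}+9D\sum_{t=1}^Tt^{-\frac\varepsilon2}\le27D\,T^{1-\frac\varepsilon2}. \tag{2}$$

Proposition 2 and Theorem 1(i) give the regret bound, since $\sqrt T\le T^{1-\varepsilon/2}$. □

**Theorem 5** (Strongly convex losses). *Let all $f_t\in C^1_L(\mathcal X)$ be $\alpha$-strongly convex, let $\gamma=1+L/\alpha$, and let $\varepsilon\in(0,1)$. Run SOLO on OGD with $\eta_t=\frac1{\alpha t}$, $\delta_t=\log t$ and $\lambda(\tau)=e^{\varepsilon\tau/\gamma}$, so that $M(\tau)=\frac\gamma\varepsilon(e^{\varepsilon\tau/\gamma}-1)$. Then*

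$$\mathbb E[\kappa_T]\le\frac\gamma\varepsilon(eT)^\varepsilon,\qquad \mathbb E[\mathcal R_T]\le\frac{L^2}{2\alpha}(1+\log T)+2L(D+\gamma)\,T^{1-\frac\varepsilon\gamma}=O\big(T^{1-\frac\varepsilon\gamma}\big).$$

*Proof.* Take $\ell_t=\frac L{\alpha t}=\frac{\gamma-1}t$. By (1), $r_T\le\gamma(1+\log T)$, so Proposition 2 gives the bound on $\kappa_T$.

Also by (1), $r_t\ge\log t$ and $r_{t+1}-r_t\ge\log(1+1/t)\ge\frac1{2t}$. Since $\lambda$ is increasing,

$$h_t\ge\lambda(r_t)\,(r_{t+1}-r_t)\ge\tfrac12\,t^{\frac\varepsilon\gamma-1}=:q_t .$$

This sequence is decreasing. By Lemma 3 and $1-\frac\varepsilon\gamma\ge\frac{\gamma-1}\gamma$,

$$\sum_{t=1}^Tg_t\le2D\,T^{1-\frac\varepsilon\gamma}+2(\gamma-1)\sum_{t=1}^Tt^{-\frac\varepsilon\gamma}\le2(D+\gamma)\,T^{1-\frac\varepsilon\gamma}.$$

Proposition 2 and Theorem 1(ii) give the regret bound. □

## 4 EXTENSIONS TO SUBMODULAR MAXIMIZATION

The bound (2) and the consistency bound of Theorem 4 use nothing about the base algorithm except $\|x_{t+1}-x_t\|\le D/\sqrt t$. They therefore also give the two extensions described by Karimi et al. Here the $f_t$ are utilities, and performance is measured by the $\frac12$-regret

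$$\frac12\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(y_t).$$

First let the $f_t\in C^1_L(\mathcal X)$ be non-negative, monotone and DR-submodular on a box $\prod_i[0,b_i]\supseteq\mathcal X$. Chen et al. (2018, Theorem 2) show that projected online gradient ascent with $\eta_t=\frac D{L\sqrt t}$ has $\frac12$-regret at most $\frac34LD\sqrt T$. Run SOLO on it with the parameters of Theorem 4. By (2) and the Lipschitz property, the expected $\frac12$-regret is at most $28LD\,T^{1-\varepsilon/2}$. The bound on $\mathbb E[\kappa_T]$ is unchanged.

Now let the $f_t$ be non-negative monotone submodular set functions, fixed in advance, and let the player choose independent sets of a matroid. Apply the previous paragraph to their multilinear extensions $F_t$, with $\mathcal X$ the base polytope and $L$ a bound on $\|\nabla F_t\|$. Swap rounding (Chekuri et al., 2010) turns any $y\in\mathcal X$ into a random base $S$ such that $\mathbb E[f(S)]\ge F(y)$ for every monotone submodular $f$ with multilinear extension $F$. Round $y_1$, and round again only when $y_t$ changes. The played sets $S_t$ change no more often than $y_t$, and $\mathbb E[f_t(S_t)]\ge\mathbb E[F_t(y_t)]$. By monotonicity, some best fixed set is a base, and hence a vertex of $\mathcal X$. Both bounds therefore carry over.

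## 5 CONCLUSION

The guarantees of SOLO follow from two facts about a single round: the base algorithm moves little, and the padding keeps the odds of an update from being too small. Both facts hold on every run, which is why adaptive adversaries need no extra argument. The distribution of the last update time plays no role, and neither do growth conditions on the intensity.

## References

N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Differentially private and lazy online convex optimization. In *COLT*, 2023.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization. In *AISTATS*, 2018. arXiv:1802.06052.

L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020. arXiv:1910.10873.

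C. Cortes, Y. Mansour, and M. Mohri. Beyond binary: Continuous state optimization with graph-structured objectives. arXiv:2608.09366, 2026.

E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2(3–4):157–325, 2016.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

M. R. Karimi, A. Krause, S. Lattanzi, and S. Vassilvitskii. Consistent online optimization: Convex and submodular. In *AISTATS*, PMLR 89:2241–2250, 2019. Also cited as Jaghargh et al.

D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020. arXiv:1901.08689.

N. Merhav, E. Ordentlich, G. Seroussi, and M. J. Weinberger. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*, 48(7):1947–1958, 2002.

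U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. In *COLT*, 2021. Corrected version: arXiv:2102.03803.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
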